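# Exact Adjustment in Kernel-Based Partial Conditional Mean Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based partial conditional mean dependence (pKCMD) adjusts for a control variable $Z$ by projecting out a single kernel. We determine the joint laws of $(X,Z)$ for which this adjustment is exact, meaning that pKCMD vanishes whenever $E(Y\mid X,Z)=E(Y\mid Z)$. For Gaussian kernels on separable Hilbert spaces and $Z$ of full support, we give a complete classification, with no moment or smoothness assumptions. In particular, for real $X$, some Gaussian kernel on $Z$ gives exact adjustment if and only if $X$ is independent of $Z$ or follows a linear regression on $Z$ with independent Gaussian error. We also classify the laws for which zero pKCMD characterizes the null hypothesis. For Gaussian $Z$ and median-heuristic bandwidths, exactness forces $X$ to be an affine function of $Z$. Finally, whenever $Z$ is unbounded and $X$ depends on $Z$, the permutation test rejects some true null hypothesis with probability tending to one.

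## Keywords

Partial Conditional Mean Dependence, Hilbert Space, Gaussian Kernel, Characterization of Distributions, Permutation Test

## 1. Introduction

A basic question in regression is whether a covariate $X$ still matters for the mean of a response $Y$ once a variable $Z$ has been taken into account. The null hypothesis is

$$E(Y\mid X,Z)=E(Y\mid Z)\quad\text{almost surely.}\tag{1}$$

Many tests of (1) first estimate $E(Y\mid Z)$; see [1] [2] for recent examples. Another approach avoids this regression. It represents each variable by a centred distance or kernel and removes $Z$ by one orthogonal projection. This leads to the partial distance covariance [3], the partial martingale difference divergence [4], and the pKCMD of Tian and Zhang [5].

The projection need not remove all of the effect of $Z$. The two distance-based measures do not characterize the corresponding conditional hypotheses [3] [4], and inflated sizes of their permutation tests have been observed in simulations [1] [6]. These findings leave open the question of when the projection does work. For the ordinary partial covariance, the answer is that $E(X\mid Z)$ must be affine; see [7]. We know of no such classification for any of the three nonlinear measures.

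In this paper, we obtain the classification for pKCMD with Gaussian kernels, the kernels used in [5]. For real $X$ that depends on $Z$, the condition is strictly stronger than the one for the ordinary partial covariance: the regression of $X$ on $Z$ must be linear, and its error must also be Gaussian and independent of $Z$. In higher dimensions there are additional, nonlinear solutions, and we characterize all of them.

If a linear model with independent error were assumed in advance, normality of the error would follow from Cramér's theorem [8]. Here the conditional laws of $X$ given $Z$ are arbitrary. We represent them by positive functions on a Gaussian probability space and apply the argument behind Hardy's uncertainty principle [9] on each event of that space. Zheng and Zhou [10] used this localization of Hardy's principle to prove that an infinite exchangeable sequence with one Gaussian pair is Gaussian, and our Lemma A2 is a variant of their key step. We then use a convexity argument to recover the conditional laws, which need not be Gaussian.

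Section 2 recalls pKCMD and gives an elementary criterion for general kernels. Section 3 states the classification and its consequences. Section 4 works out three examples, and Section 5 concludes. Proofs are in the **Appendix**.

## 2. Kernel-Based Partial Conditional Mean Dependence

Let $X$ and $Z$ take values in real separable Hilbert spaces $\mathcal X$ and $\mathcal Z$, with $Z$ not constant. We call the law of $W=(X,Z)$ the *design*. A *response* is any random element $Y$ of a separable Hilbert space, jointly distributed with $W$, such that $E\|Y\|^2<\infty$. Primes denote independent copies.

Let $K_Z$ and $K_W$ be bounded, continuous, positive definite and characteristic kernels. The double centring of $K_Z$ is

$$\phi_Z(z,z')=K_Z(z,z')-EK_Z(z,Z')-EK_Z(Z,z')+EK_Z(Z,Z'),$$

and $\phi_W$ is defined in the same way. By [11], the quantity

$$\mathrm{KCMD}(Y\mid Z)=E[\langle Y-EY,Y'-EY\rangle K_Z(Z,Z')]$$

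is nonnegative, and it is zero if and only if $E(Y\mid Z)=EY$. The measure of [5] is

$$\mathrm{pKCMD}(Y\mid X;Z)=\mathrm{KCMD}(Y\mid W)-\beta\,\mathrm{KCMD}(Y\mid Z),\qquad \beta=\frac{E[\phi_W(W,W')\phi_Z(Z,Z')]}{E\phi_Z^2(Z,Z')}.\tag{2}$$

**Definition 1.** For given kernels, a design is *exact* if pKCMD is zero for every response satisfying (1). It is *faithful* if, for every response, pKCMD is zero if and only if (1) holds.

**Lemma 1.** a) A design is exact if and only if

$$E[\phi_W(W,W')\mid Z,Z']=c\,\phi_Z(Z,Z')\quad\text{a.s.}\tag{3}$$

for some constant $c$, which then equals $\beta$. If it is not exact, pKCMD takes both signs on bounded real responses of the form $Y=m(Z)$.

b) The following are equivalent: the design is faithful; pKCMD is nonnegative for every response; for some constant $c$,

$$E[\phi_W(W,W')\mid W,Z']=c\,\phi_Z(Z,Z')\quad\text{a.s.}\tag{4}$$

In this case $\mathrm{pKCMD}(Y\mid X;Z)=\mathrm{KCMD}(Y-E(Y\mid Z)\mid W)$.

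Equations (3) and (4) are equations for the conditional laws of $X$ given $Z$. We now solve them.

## 3. Exact and Faithful Designs

For a bounded self-adjoint operator $B$ on $\mathcal Z$, write $B[u]=\langle Bu,u\rangle$. From now on,

$$K_W(w,w')=\exp\{-\|w-w'\|^2/(2\sigma^2)\},\qquad K_Z(z,z')=\exp\{-B[z-z']/2\},$$

where $B[u]>0$ for $u\ne0$. These kernels are characteristic [12]. The choice in [5] is $B=\sigma_Z^{-2}I$. Put

$$\Gamma=B-\sigma^{-2}I,\qquad k(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}.$$

Gaussian laws are allowed to be degenerate.

### 3.1. Population pKCMD

We use one condition.

**(C1)** The support of $Z$ is $\mathcal Z$.

It holds for any positive density on $\mathbb R^q$ and for the Wiener process in $L^2[0,1]$. If the support is a closed affine subspace, as it is for every Gaussian $Z$, one can restrict to that subspace.

**Theorem 1.** Under (C1), a design is exact if and only if there are a bounded linear operator $L:\mathcal Z\to\mathcal X$ and a random element $V$ of $\mathcal X$ such that

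a) $L^*V$ is Gaussian, and its covariance operator $S$ satisfies $\Gamma=\sigma^{-2}L^*L+2\sigma^{-4}S$;

b) $E[k(V,V')\mid L^*(V+V')]$ is almost surely constant;

c) for almost every $z$, the law of $X$ given $Z=z$ is

$$Q_z(\cdot)=\frac{E\big[\mathbf 1\{Lz+V\in\cdot\}\,e^{2\langle V,Lz\rangle/\sigma^2}\big]}{E\,e^{2\langle V,Lz\rangle/\sigma^2}}.\tag{5}$$

Thus all the conditional laws come from a single law by translation and exponential tilting. Tilting a Gaussian law only shifts its mean, so every exact design satisfies

$$L^*X=\sigma^2\Gamma Z+\varepsilon_0,\tag{6}$$

where $\varepsilon_0$ is Gaussian with covariance $S$ and is independent of $Z$.

**Corollary 1.** Assume (C1).

a) If $\Gamma$ is not positive semidefinite, or if $\operatorname{rank}\Gamma>\dim\mathcal X$, no design is exact.

b) If $\Gamma=0$, a design is exact if and only if $X$ and $Z$ are independent.

c) If $\operatorname{rank}\Gamma=\dim\mathcal X<\infty$, a design is exact if and only if

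$$X=AZ+\varepsilon,\qquad \Gamma=A^*(\sigma^2I+2\Sigma)^{-1}A,\tag{7}$$

where $A$ is a bounded linear operator and $\varepsilon$ is Gaussian with covariance $\Sigma$ and independent of $Z$. Condition (7) is sufficient in all dimensions.

For real $X$ these cases are exhaustive. Hence some choice of $B$ is exact if and only if $X$ is independent of $Z$ or follows a linear Gaussian regression on $Z$. For the isotropic kernels of [5], parts a) and b) show that if $\dim\mathcal X<\dim\mathcal Z$, no pair of bandwidths is exact unless $X$ and $Z$ are independent.

Faithfulness is more restrictive.

**Theorem 2.** Under (C1), a design is faithful if and only if $X=LZ+V$, where $L$ is a bounded linear operator with $L^*L=\sigma^2\Gamma$, $V$ is independent of $Z$, and both $L^*V$ and $E[k(V,V')\mid V]$ are almost surely constant.

Suppose that $X$ is real and is not an affine function of $Z$. Then faithfulness means that $\Gamma=0$, that $X$ is independent of $Z$, and that $x\mapsto Ek(x,X')$ is constant on the support of $X$. This function is positive, analytic and vanishes at infinity, so the support must be finite. For example, with equal bandwidths, a binary treatment assigned by a fair coin gives a faithful design. A biased coin gives a design that is exact but not faithful.

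In [5] the bandwidths are chosen by the median heuristic. The next result treats its population version.

**Theorem 3.** Suppose that $Z$ satisfies (C1) and either is Gaussian or has a log-concave density on $\mathbb R^q$. Let $m_Z$ and $m_W$ be medians of $\|Z-Z'\|$ and $\|W-W'\|$. For a constant $c>0$, take $\sigma=c\,m_W$ and $B=(c\,m_Z)^{-2}I$. Then the design is exact if and only if $X=x_0+LZ$ almost surely, for some $x_0\in\mathcal X$ and some $L$ with $L^*L=\lambda I$, $\lambda\ge0$.

In these designs $X$ is a function of $Z$, so (1) holds for every response. For such $Z$, the median heuristic is therefore exact only when there is nothing to test.

### 3.2. Sample pKCMD

Given an i.i.d. sample $(X_i,Y_i,Z_i)_{i=1}^n$, replace the two KCMDs and the numerator and denominator of $\beta$ in (2) by their unbiased estimators, which are U-statistics of order four. Call the result $T_0$.

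The tests in [4] [5] are calibrated by permutation. We consider the test that permutes the $X_i$ and keeps the pairs $(Y_i,Z_i)$ in place. Let $T_1,\dots,T_N$ be the statistics from $N$ independent uniform permutations. Reject when $1+\#\{j\ge1:T_j\ge T_0\}\le\alpha(N+1)$. The kernels, $N$ and $\alpha\in[1/(N+1),1)$ are fixed.

**Theorem 4.** Suppose that $B^{1/2}Z$ is not almost surely bounded.

a) If $X$ and $Z$ are independent, the test has level $\alpha$ for every response that is conditionally independent of $X$ given $Z$.

b) Otherwise there is a bounded real function $m$ such that, for $Y=m(Z)$, the rejection probability tends to one as $n\to\infty$.

Part a) is the classical exchangeability argument. Part b) applies to every dependent design, including the exact ones. The failure is specific to this test, since for a known design there are nontrivial valid permutation tests of conditional independence [13].

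## 4. Examples

**Example 1** (Size of the error). Take the first null model of [5]: $X$ and $Z$ are independent $N(0,I_p)$ vectors, and $Y=(\cos Z_1,\dots,\cos Z_p)$. Put $a=\sigma^{-2}$, $B=bI$ and $\kappa=Ek(X,X')$. Gaussian integration gives

$$\mathrm{KCMD}(Y\mid W)=\kappa C(a),\qquad \mathrm{KCMD}(Y\mid Z)=C(b),\qquad \beta=\kappa H(a,b)/H(b,b),$$

where

$$C(a)=\frac pe(1+2a)^{-p/2}\Big(\frac32+\frac{e^{r}}2-2e^{r/4}\Big),\qquad r=\frac{2a}{1+2a},$$

$$H(a,b)=u^{-p/2}-2(u+3ab)^{-p/2}+(u+4ab)^{-p/2},\qquad u=1+2a+2b.$$

Let the bandwidths be the median distances. As $p\to\infty$, we have $a\sim1/(4p)$ and $b\sim1/(2p)$. For arguments of this order, $C(a)\sim\frac3{4e}pa^2e^{-pa}$ and $H(a,b)\sim pab\,e^{-p(a+b)}$. Hence

$$\frac{\beta\,\mathrm{KCMD}(Y\mid Z)}{\mathrm{KCMD}(Y\mid W)}\sim\frac ba\longrightarrow2.$$

At $p=5$ the ratio is already about $1.9$. The projection subtracts roughly twice the correct amount, and pKCMD is negative. The accurate sizes reported for this model in [5] come from the independence of $X$ and $(Y,Z)$.

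**Example 2** (A nonlinear exact design). Let $\mathcal Z=\mathbb R$, $\mathcal X=\mathbb R^2$, $\sigma=1$ and $B=4$. Choose $t_1,t_2,t_3\in\mathbb R$ so far apart that $\mathbf K=(e^{-(t_i-t_j)^2/2})$ satisfies $\mathbf K^{-1}\mathbf 1>0$. Let $\pi$ be the probability vector proportional to $\mathbf K^{-1}\mathbf 1$. Choose $r,s\in\mathbb R^3$ with zero sums that are orthonormal for the inner product defined by $\mathbf K$. For small $\delta>0$ and $\varepsilon\sim N(0,1)$ independent of $Z$, set

$$X_1=3Z+\varepsilon,\qquad P(X_2=t_i\mid Z,\varepsilon)=\pi_i+\delta\{r_i\cos(2Z+\varepsilon)+s_i\sin(2Z+\varepsilon)\}.$$

This is (5) with $Lz=(z,0)$ and $V$ distributed as $X$ given $Z=0$. Condition a) of Theorem 1 reads $3=1+2$. Moreover,

$$E[k(V,V')\mid V_1,V_1']=e^{-(V_1-V_1')^2/2}\{\pi^\top\mathbf K\pi+\delta^2\cos(V_1-V_1')\}.$$

Since $V_1-V_1'$ is independent of $V_1+V_1'$, condition b) holds. The design is exact, although $X_2$ is discrete and depends periodically on $Z$. So the rank condition in Corollary 1 c) is needed.

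**Example 3** (Bounded support). Let $Z$ be uniform on $[-1,1]$, $\sigma=1$, $B=4/3$ and $P_z=N(z,1)$. For signed measures put $(\nu,\nu')_k=\iint k\,d\nu\,d\nu'$. Then $(P_z,P_{z'})_k=3^{-1/2}e^{-(z-z')^2/6}$, which gives (3).

Choose orthonormal $\nu_1,\nu_2$ of total mass zero, with bounded densities supported in $[0,1]$. Let $O$ rotate their span through a small nonzero angle and fix its orthogonal complement. The measures $OP_z$, $|z|\le1$, are probability measures with the same inner products as the $P_z$. They therefore define another exact design.

The analytic function $z\mapsto(P_z,\nu_1)_k$ is not identically zero, so $OP_z\neq P_z$ for all but finitely many $z\in[-1,1]$. As $OP_z$ agrees with $P_z$ outside $[0,1]$, it is then not Gaussian. Thus (C1) cannot be dropped from Theorem 1.

## 5. Conclusion

For Gaussian kernels and a control variable of full support, we have found all designs in which pKCMD vanishes under the null hypothesis, and all designs in which it characterizes that hypothesis. If $X$ is randomized independently of $Z$, exactness requires equal bandwidths. If $X$ follows a linear Gaussian regression, (7) gives the required kernel on $Z$. For any other real $X$, no Gaussian kernel on $Z$ works. We have not classified the exact designs for bounded or one-sided supports, or for the distance kernels of [3] [4].

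## Appendix

When the kernels are Gaussian, we replace $W$ by $W/\sigma$ and $B$ by $\sigma^2B$, and so assume $\sigma=1$. Let $P_z$ be a regular conditional law of $X$ given $Z=z$, and put

$$G(z,z')=\iint k(x,x')\,P_z(dx)P_{z'}(dx')\in(0,1].$$

Then $E[\phi_W(W,W')\mid Z=z,Z'=z']$ is the double centring of $G(z,z')e^{-\|z-z'\|^2/2}$.

### Appendix A1. Auxiliary Lemmas

**Lemma A1.** Suppose that $B^{1/2}Z$ is not almost surely bounded. Let $h$ be symmetric and measurable, with $|h(z,z')|\le Ce^{-cB[z-z']}$ for some $C,c>0$. If the double centring of $h$ vanishes almost everywhere, so does $h$.

*Proof.* We have $h(z,z')=a(z)+a(z')$ almost everywhere, with $a$ bounded. Fix a bounded set $A_0$ of positive probability. Choose sets $A_1,A_2$ of positive probability such that the images of the three sets under $B^{1/2}$ are far apart. If $h_{ij}$ is the average of $h$ over $A_i\times A_j$, then

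$$2E[a(Z)\mid Z\in A_0]=h_{01}+h_{02}-h_{12}.$$

The right side can be made arbitrarily small. As $A_0$ is arbitrary, $a=0$ almost everywhere. □

**Lemma A2.** Let $g_t$, $t\in\mathbb R$, be nonnegative random variables with $Eg_sg_t=\beta e^{-\gamma(s-t)^2/2}$, where $\beta>0$ and $\gamma\ge0$. Then $g_tg_{-t}=e^{-2\gamma t^2}g_0^2$ almost surely for each $t$.

*Proof.* If $\gamma=0$, all $g_t$ coincide in $L^2$. Otherwise rescale so that $\beta=\gamma=1$. The vectors $e^{-t^2/2}(t^n/\sqrt{n!})_{n\ge0}$ are total in $\ell^2$ and have the same inner products as the $g_t$. Hence there is a real orthonormal sequence $(o_n)$ in $L^2$ with

$$g_t=e^{-t^2/2}\sum_{n\ge0}\frac{t^n}{\sqrt{n!}}\,o_n.$$

This series defines an entire $L^2$-valued function, and $E|g_\zeta|^2=e^{2(\operatorname{Im}\zeta)^2}$ for $\zeta\in\mathbb C$.

Fix an event $A$. The function $e^{2\zeta^2}E[\mathbf 1_Ag_\zeta g_{-\zeta}]$ is entire and even, so it equals $J(\zeta^2)$ for an entire $J$. By Cauchy-Schwarz its modulus is at most $e^{2(\operatorname{Re}\zeta)^2}$, that is,

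$$|J(w)|\le e^{|w|+\operatorname{Re}w}.$$

For real $t$, nonnegativity gives $0\le J(t^2)\le e^{2t^2}Eg_tg_{-t}=1$.

Let $\epsilon>0$, and choose $\theta\in(0,\pi)$ with $\cot(\theta/2)=\epsilon$. For $\theta\le\arg w\le\pi$ we have $|w|+\operatorname{Re}w\le\epsilon\operatorname{Im}w$, so $|J(w)e^{i\epsilon w}|\le1$. This bound also holds on the positive axis. The function is of exponential type and the sector $0\le\arg w\le\theta$ has opening less than $\pi$, so the Phragmén-Lindelöf principle extends the bound to that sector.

Letting $\epsilon\downarrow0$ gives $|J|\le1$ on the upper half-plane. The lower half-plane is treated in the same way. By Liouville's theorem $J$ is constant, so $E[\mathbf 1_Ag_tg_{-t}]=e^{-2t^2}E[\mathbf 1_Ag_0^2]$ for every event $A$. □

**Lemma A3.** Suppose that $L^*V$ is Gaussian with covariance $S$. Put $U=L^*V-E(L^*V)$, and define $Q_z$ by (5). Then

$$\iint k\,dQ_z\,dQ_{z'}=\rho(z+z')\,e^{-(L^*L+2S)[z-z']/2},\qquad \rho(u)=e^{-S[u]}E\big[k(V,V')e^{\langle U+U',u\rangle}\big].$$

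The function $\rho$ is continuous. It is constant if and only if condition b) of Theorem 1 holds.

*Proof.* The normalized weight in (5) is $e^{2\langle U,z\rangle-2S[z]}$. Also

$$k(Lz+V,Lz'+V')=k(V,V')\exp\{-\langle U-U',z-z'\rangle-\|L(z-z')\|^2/2\}.$$

Multiply by the two weights and use $2S[z]+2S[z']=S[z+z']+S[z-z']$. This gives the formula.

The function $e^{S[u]}\rho(u)$ is convex and lies between $0$ and $e^{S[u]}$, so it is continuous. Since $Ee^{\langle U+U',u\rangle}=e^{S[u]}$, we have $\rho\equiv c$ if and only if $E[\{k(V,V')-c\}e^{\langle U+U',u\rangle}]=0$ for all $u$. By uniqueness of Laplace transforms, this means $E[k(V,V')\mid U+U']=c$. □

We will also change the origin of $\mathcal Z$. If $V_*\sim Q_{z_0}$, then $L^*V_*$ is Gaussian with covariance $S$, and the family (5) generated by $(L,V_*)$ is $(Q_{z_0+z})_z$. By Lemma A3, condition b) passes from $V$ to $V_*$. Hence the class of designs described in Theorem 1 is invariant under translations of $Z$.

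### Appendix A2. Proofs of the Main Results

**Proof of Lemma 1.** Let $\mathcal H_W$ be the space of centred square-integrable functions of $W$, let $\mathcal H_Z$ be the subspace of functions of $Z$, and let $\Pi=E(\cdot\mid Z)$. Let $\Phi_W,\Phi_Z$ be the Hilbert-Schmidt operators on $\mathcal H_W$ with kernels $\phi_W,\phi_Z$. By [11], $\Phi_W$ is strictly positive on $\mathcal H_W$, and $\Phi_Z=\Pi\Phi_Z\Pi$ is strictly positive on $\mathcal H_Z$.

Put $M=\Phi_W-\beta\Phi_Z$ and $R=\Pi M\Pi$. Let $Y_j$ be the coordinates of $Y$ in an orthonormal basis, and let $g_j=E(Y_j\mid W)-EY_j$. Then

$$\mathrm{pKCMD}(Y\mid X;Z)=\sum_j\langle g_j,Mg_j\rangle,$$

and (1) holds if and only if every $g_j$ lies in $\mathcal H_Z$.

a) Exactness is equivalent to $R=0$, which is (3) with $c=\beta$. Multiplying (3) or (4) by $\phi_Z$ and taking expectations shows that no other $c$ is possible.

The definition of $\beta$ gives $\operatorname{tr}(R\Phi_Z)=0$. In an orthonormal eigenbasis $(u_j)$ of $\Phi_Z$ on $\mathcal H_Z$, this reads $\sum_j\lambda_j\langle u_j,Ru_j\rangle=0$ with all $\lambda_j>0$. If $R$ is semidefinite, every term vanishes and so $R=0$. Hence the quadratic form of a nonzero $R$ takes both signs. By density it does so on bounded functions.

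b) Equation (4) says that $M\Pi=0$. In that case $\langle g,Mg\rangle=\langle g-\Pi g,\Phi_W(g-\Pi g)\rangle$. This gives the stated formula, nonnegativity and faithfulness.

Conversely, either of these two properties implies $R=0$ by a). Suppose that $\delta=Mg\ne0$ for some $g\in\mathcal H_Z$. Then $\Pi\delta=Rg=0$, so $Y=\delta+tg$ violates (1) for all $t\in\mathbb R$. Its pKCMD is $\langle\delta,M\delta\rangle+2t\|\delta\|^2$, which takes every real value as $t$ varies. Both properties therefore fail. □

**Proof of Theorem 1.** By Lemmas 1 and A1, exactness is equivalent to

$$G(z,z')=\beta e^{-\Gamma[z-z']/2}\quad\text{for almost every }(z,z'),\tag{8}$$

for some constant $\beta>0$. Sufficiency now follows from Lemma A3. We prove necessity in four steps.

*Step 1: a positive representation.* Fix an orthonormal basis $(e_j)$ of $\mathcal X$. Let $\xi=(\xi_j)$ be the coordinates on the corresponding product of standard Gaussian spaces, and put $\xi(x)=\sum_j\xi_j\langle x,e_j\rangle$. We use the positive features

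$$F(x)=\exp\{\xi(x)-\|x\|^2\},\qquad EF(x)F(x')=k(x,x');$$

see [14] [15]. Define $f_z=\int F(x)P_z(dx)$ as a Bochner integral in $L^2$. Then $f_z\ge0$ and $Ef_zf_{z'}=G(z,z')$.

Let $D$ be the set of $z$ for which $(z,f_z)$ lies in the support of the law of $(Z,f_Z)$ in $\mathcal Z\times L^2$. It has probability one, so it is dense by (C1). A continuous function that vanishes almost everywhere for a product measure vanishes on the product of the supports. Therefore (8) gives

$$Ef_zf_{z'}=\beta e^{-\Gamma[z-z']/2}\tag{9}$$

for all $z,z'\in D$.

Cauchy-Schwarz and density show that $\Gamma$ is positive semidefinite. By (9), $E(f_z-f_{z'})^2\le\beta\Gamma[z-z']$ on $D$. Redefine $f_z$ outside $D$ by continuous extension. Then $f_z\ge0$ and (9) hold on all of $\mathcal Z$. After translating $Z$, we may assume $0\in D$.

For $z\in D$, choose $r$ with $p=P_z(\|x\|\le r)>0$, and let $\bar x$ be the conditional mean of $P_z$ on this ball. Integrating $e^{\xi(x)}\ge e^{\xi(\bar x)}\{1+\xi(x-\bar x)\}$ over the ball gives $f_z\ge pe^{\xi(\bar x)-r^2}$. Together with $\log f_z\le f_z$, this yields

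$$f_z>0\ \text{ a.s.}\quad\text{and}\quad\log f_z\in L^2\qquad(z\in D).\tag{10}$$

*Step 2: additivity in $z$.* Apply Lemma A2 to $g_t=f_{z+tu}$. For all $z,u\in\mathcal Z$,

$$f_{z+u}f_{z-u}=e^{-2\Gamma[u]}f_z^2\quad\text{a.s.}\tag{11}$$

Taking $z=0$ shows that every $f_u$ is almost surely positive. Define

$$\ell_z=\log f_z-\log f_0+\Gamma[z].$$

By (11), $\ell_{z+u}+\ell_{z-u}=2\ell_z$. Since $\ell_0=0$, it follows that $\ell_{z+z'}=\ell_z+\ell_{z'}$ almost surely. The map $z\mapsto\ell_z$ is continuous in probability.

*Step 3: $\ell_z$ is affine in $\xi$.* For $h\in\mathcal X$, let $\tau_hf(\xi)=f(\xi+h)$, where $h$ is identified with its coordinates. By the Cameron-Martin theorem [15], $\tau_h$ preserves null sets and

$$E\tau_hf=E\big[f\,e^{\xi(h)-\|h\|^2/2}\big].$$

In particular, $\tau_h$ is bounded from $L^2$ to $L^1$. For $f\in L^2$, the function $h\mapsto E\tau_hf$ is continuous. It determines $f$, because the variables $e^{\xi(h)}$ are total in $L^2$.

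Since $\tau_hF(x)=e^{\langle h,x\rangle}F(x)$, the inequality

$$r\,\tau_hf+r^{-1}\tau_{-h}f\ge2f\quad\text{a.s.}$$

holds for $f=F(x)$ and every $r>0$. It defines a closed convex subset of $L^2$, so it holds for every $f_z$. Minimizing over rational $r$ gives $(\tau_hf_z)(\tau_{-h}f_z)\ge f_z^2$.

Write $\Delta_h=\tau_h+\tau_{-h}-2I$. We have shown that $\Delta_h\log f_z\ge0$ for all $z$. For every integer $n$, Step 2 then gives

$$0\le\Delta_h\log f_{nz}=\Delta_h\log f_0+n\,\Delta_h\ell_z\quad\text{a.s.}$$

Letting $n\to\pm\infty$, we obtain $\Delta_h\ell_z=0$.

Let $z\in D$. By (10), $\ell_z\in L^2$. The continuous function $s(h)=E\tau_h\ell_z$ satisfies $s(g+h)+s(g-h)=2s(g)$ for all $g,h\in\mathcal X$. Hence $s(h)=\langle l,h\rangle+c$ for some $(l,c)\in\mathcal X\times\mathbb R$, and so $\ell_z=\xi(l)+c$.

A sequence $\xi(l_n)+c_n$ converges in probability if and only if $(l_n,c_n)$ converges. Thus this representation extends to every $z\in\mathcal Z$, and its coefficients are continuous and additive in $z$. There are therefore a bounded linear $L:\mathcal Z\to\mathcal X$ and a vector $d\in\mathcal Z$ such that

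$$f_z=f_0\exp\{\xi(Lz)+\langle d,z\rangle-\Gamma[z]\}.\tag{12}$$

*Step 4: the conditional laws.* Let $V\sim P_0$ and $z\in D$. Applying $E\tau_h$ to (12) gives

$$\int e^{\langle h,x\rangle-\|x\|^2/2}P_z(dx)=\int e^{\langle h,Lz+v\rangle-\|Lz+v\|^2/2}\,\omega_z(v)P_0(dv),$$

where

$$\omega_z(v)=\exp\{2\langle v,Lz\rangle+\|Lz\|^2+\langle d,z\rangle-\Gamma[z]\}.$$

Both sides are finite for all $h$. By uniqueness of Laplace transforms, $P_z$ is the image of $\omega_z\,dP_0$ under $v\mapsto Lz+v$. Since $P_z$ has mass one,

$$Ee^{2\langle L^*V,z\rangle}=\exp\{\Gamma[z]-\|Lz\|^2-\langle d,z\rangle\}\qquad(z\in D).\tag{13}$$

By Fatou's lemma, the left side is at most the right side for every $z\in\mathcal Z$. The left side is thus convex and locally bounded, hence continuous, and (13) holds everywhere. So $L^*V$ is Gaussian with $2S=\Gamma-L^*L$. This proves a) and c).

Finally, (9) and Lemma A3 give $\rho=\beta$ on the dense set $D+D$. By continuity $\rho$ is constant, which proves b). □

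**Proof of Corollary 1.** In an exact design, $\Gamma=L^*L+2S$ and $S[z]=\operatorname{var}\langle V,Lz\rangle$. Hence $\Gamma$ is positive semidefinite and $\ker\Gamma=\ker L$. This proves a).

If $\Gamma=0$, then $L=0$ and $Q_z$ does not depend on $z$. Conversely, for an independent design take $L=0$ and $V=X$. This proves b).

In c), $L$ is onto, so $V=(LL^*)^{-1}L(L^*V)$ is Gaussian. Let $\Sigma$ be its covariance. Then $Q_z=N(EV+Az,\Sigma)$ with $A=(I+2\Sigma)L$, and

$$\Gamma=L^*(I+2\Sigma)L=A^*(I+2\Sigma)^{-1}A.$$

Conversely, given (7) in any dimension, take $V=\varepsilon$ and $L=(I+2\Sigma)^{-1}A$. The same calculation gives conditions a) and c) of Theorem 1. Condition b) holds because $V-V'$ and $V+V'$ are independent. □

**Proof of Theorem 2.** Under the stated conditions, $K_W(W,W')=K_Z(Z,Z')k(V,V')$. Hence $E[K_W(W,W')\mid W,Z']$ is a constant multiple of $K_Z(Z,Z')$. Centring gives (4).

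Conversely, a faithful design is exact. We may therefore take $P_z=Q_z$ for all $z$, and (8) then holds everywhere. Put $\mu_{z'}(x)=\int k(x,x')Q_{z'}(dx')=EF(x)f_{z'}$, which is continuous in $z'$. Expand the centring terms in (4) and use (8). For almost every $(x,z)$, we find that

$$\mu_{z'}(x)e^{-\|z-z'\|^2/2}-\beta K_Z(z,z')$$

has the same value for almost every $z'$. By continuity and (C1), it is constant in $z'$. It tends to zero along any ray, so

$$\mu_{z'}(x)=\beta e^{-\Gamma[z-z']/2}\quad\text{for all }z'.\tag{14}$$

Choose $z_0$ such that (14) holds with $z=z_0$ for $Q_{z_0}$-almost every $x$, and move the origin to $z_0$. In the notation of Lemma A3,

$$\mu_u(V)=e^{\langle U,u\rangle-\|Lu\|^2/2-2S[u]}\,E\big[k(V,V')e^{\langle U',u\rangle}\mid V\big].$$

Thus (14) becomes

$$E\big[k(V,V')e^{\langle U',u\rangle}\mid V\big]=\beta e^{S[u]-\langle U,u\rangle}.\tag{15}$$

Taking $u=0$ gives $E[k(V,V')\mid V]=\beta$, and by symmetry $E[k(V,V')\mid V']=\beta$. Taking expectations in (15) now gives $e^{S[u]/2}=e^{3S[u]/2}$, so $S=0$. Hence $L^*V$ is constant and $\Gamma=L^*L$. The tilt in (5) disappears, so $X-LZ$ is independent of $Z$ and has the law of $V$. Moving the origin back only adds a constant to $V$. □

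**Proof of Theorem 3.** Put $\Delta=Z-Z'$. The distribution function of $\|\Delta\|$ is continuous and strictly increasing on $[0,\infty)$. In particular,

$$P(\|\Delta\|^2\le m_Z^2)=\tfrac12,\qquad P(\|\Delta\|^2\le m_Z^2-t)<\tfrac12\quad(t>0).\tag{16}$$

If $X=x_0+LZ$ with $L^*L=\lambda I$, then $m_W^2=(1+\lambda)m_Z^2$ and $K_W(W,W')=K_Z(Z,Z')$. The design is therefore exact.

Conversely, assume exactness and put $\lambda=m_W^2/m_Z^2-1$. With $\sigma=1$, Theorem 1 gives $\lambda I=\Gamma=L^*L+2S$.

Suppose that $S\neq0$. Then $\lambda>0$ and $\|L^*\|^2\le\lambda$. By (6), $L^*(X-X')=\lambda\Delta+\eta$, where $\eta\sim N(0,2S)$ is independent of $\Delta$ and almost surely nonzero. Hence

$$\|W-W'\|^2\ge\|\Delta\|^2+\frac{\|\lambda\Delta+\eta\|^2}{\lambda}=(1+\lambda)\Big\|\Delta+\frac{\eta}{1+\lambda}\Big\|^2+\frac{\|\eta\|^2}{\lambda(1+\lambda)}.$$

The law of $\Delta$ is symmetric and is Gaussian or log-concave. Anderson's inequality [16] gives $P(\|\Delta+u\|\le r)\le P(\|\Delta\|\le r)$ for all $u$ and $r$; in infinite dimensions this follows by finite-dimensional projection. Conditioning on $\eta$ and using (16), we get

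$$P(\|W-W'\|\le m_W)\le P\Big(\|\Delta\|^2\le m_Z^2-\frac{\|\eta\|^2}{\lambda(1+\lambda)^2}\Big)<\frac12.$$

This contradicts the definition of $m_W$.

Therefore $S=0$. We can then write $X=LZ+V$, with $V$ independent of $Z$, $L^*V$ constant and $L^*L=\lambda I$. So

$$\|W-W'\|^2=(1+\lambda)\|\Delta\|^2+\|V-V'\|^2.$$

By (16), the same contradiction arises unless $V$ is constant. □

**Proof of Theorem 4.** a) Here $X$ is independent of $(Y,Z)$. Hence $T_0,\dots,T_N$ are exchangeable, and the test has level $\alpha$.

b) Let $R$ be the operator in the proof of Lemma 1. Let $R_\perp$ and $\beta_\perp$ be the analogues of $R$ and $\beta$ for the design with the same marginals and independent $X$ and $Z$. Both operators act on $\mathcal H_Z$, and $\operatorname{tr}\{(R-R_\perp)\Phi_Z\}=0$. With $\bar G=EG(Z,Z')$, the kernel of $R-R_\perp$ is the double centring of

$$\{G(z,z')-\bar G\}e^{-\|z-z'\|^2/2}-(\beta-\beta_\perp)K_Z(z,z').$$

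Suppose that $R=R_\perp$. By Lemma A1, $G(z,z')-\bar G=(\beta-\beta_\perp)e^{-\Gamma[z-z']/2}$ almost everywhere. The left side has mean zero, so $\beta=\beta_\perp$ and $G=\bar G$. For every Borel set $A$, the signed measure

$$\nu=P(X\in\cdot\,,Z\in A)-P(X\in\cdot)P(Z\in A)$$

then satisfies $\iint k\,d\nu\,d\nu=0$. Since $k$ is characteristic, $\nu=0$. Thus $X$ and $Z$ are independent, contrary to assumption.

So $R\ne R_\perp$. The trace argument in the proof of Lemma 1 gives a bounded $m\in\mathcal H_Z$ with $\langle m,Rm\rangle>\langle m,R_\perp m\rangle$. Take $Y=m(Z)$. All four U-statistics have bounded kernels, so $T_0\to\langle m,Rm\rangle$ in probability.

Let $\pi$ be a uniform permutation and $I$ a set of at most eight indices. With probability $1-O(1/n)$, the sets $I$ and $\pi(I)$ are disjoint. Given such a $\pi$, the triples $(X_{\pi(i)},Y_i,Z_i)$, $i\in I$, are i.i.d. from the product of the laws of $X$ and $(Y,Z)$. Hence the mean of each permuted U-statistic tends to its population value under this product law, and its variance tends to zero.

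Since $E\phi_Z^2>0$, it follows that $T_j\to\langle m,R_\perp m\rangle$ in probability for $1\le j\le N$. Therefore $P(T_0>\max_{1\le j\le N}T_j)\to1$, and the test rejects on this event. □
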